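# A SHORT CORRECTNESS PROOF FOR THE EXTERIOR POINT ALGORITHM OF DOSIOS AND PAPARRIZOS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dosios and Paparrizos gave a pivoting algorithm for $\min\{c^Tx : Ax=b,\ x\ge 0\}$ that starts from a dual feasible basis and may pass through bases that are neither primal nor dual feasible. We give a short proof that it is correct and finite on primal non degenerate problems. The proof follows one non positive row vector, which a pivot either leaves unchanged or turns into the objective row. Correctness also holds on degenerate problems, provided that ties for the pivot row are resolved in favour of the distinguished row.

**Keywords:** Linear programming, simplex method, pivoting, exterior point algorithms.

## 1. INTRODUCTION

The simplex method (Dantzig, 1963) keeps its bases primal feasible, and the dual simplex method (Lemke, 1954) keeps them dual feasible. For either method, a basis that acquires the other kind of feasibility is optimal. Exterior point simplex algorithms give up this guarantee. They were developed for the assignment problem (Paparrizos, 1991) and then for general linear programs (Paparrizos, 1993).

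The algorithm of (Dosios and Paparrizos, 1994) selects a negative basic variable and raises it to zero by a sequence of pivots. Dual feasibility may be lost on the way, and the main task is to show that it returns. The original proof assumes that the ratio tests have no ties. It carries an inequality between a maximum and a minimum of ratios from each tableau to the next, through several levels of cases on the signs of the entries.

The closest other work is the monotonic build-up algorithm (Anstreicher and Terlaky, 1994), of which the present algorithm is essentially the dual form. As we recall that paper, its proof carries a similar inequality between ratios, and it also relates the pivots to the parametric objective, or shadow vertex, method (Gass and Saaty, 1955).

The idea we use, adding a variable multiple of one row to the objective row, belongs to that parametric method. The same multiplier is attached to the violated constraint in the quadratic programming method of (Goldfarb and Idnani, 1983); see also (Schmelzer and Stoll, 2026). It is also known that exterior point algorithms are accompanied by a feasible, non basic path (Paparrizos, Samaras and Sifaleras, 2015). We claim none of these ideas. Our contribution is to reduce the proof to one ratio test and one identity. No ratio is transformed under a pivot, no subproblem is formed, and no result on parametric programming or duality is invoked.

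Section 2 states the algorithm and works through an example. Section 3 proves correctness and, for non degenerate problems, finiteness. Section 4 discusses ties and compares the argument with the earlier ones.

## 2. THE ALGORITHM

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider the problem

$$\min\{c^Tx : Ax=b,\ x\ge 0\} \tag{LP}$$

and its dual

$$\max\{b^T\pi : A^T\pi\le c\}. \tag{DP}$$

We call (LP) *non degenerate* if no basic solution of $Ax=b$, feasible or not, has a basic variable equal to zero.

The tableau of a basis rewrites the equations $z=c^Tx$, $Ax=b$ in the equivalent form

$$z+a_0x=\beta_0,\qquad a_ix=\beta_i\quad(i=1,\dots,m).$$

Here $a_i=(a_{i1},\dots,a_{in})$ is a row vector. The basic solution gives the value $\beta_i$ to the basic variable of row $i$ and the value $\beta_0$ to $z$. The tableau is *dual feasible* if $a_0\le0$, where vector inequalities are componentwise. A pivot on $a_{rl}\neq0$ produces the tableau

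$$\hat a_r=\frac{a_r}{a_{rl}},\quad \hat\beta_r=\frac{\beta_r}{a_{rl}},\qquad \hat a_i=a_i-a_{il}\hat a_r,\quad \hat\beta_i=\beta_i-a_{il}\hat\beta_r\quad(0\le i\le m,\ i\ne r). \tag{1}$$

From now on the row index $i$ ranges over $1,\dots,m$. The algorithm is the following.

**Step 0.** (*Initialization*). Take a dual feasible tableau. If every $\beta_i\ge0$, STOP. Otherwise select any row $k$ with $\beta_k<0$, called the *distinguished row*.

**Step 1.** (*Test of optimality*). If $\beta_k<0$, keep $k$. If not, STOP when every $\beta_i\ge0$, and otherwise select a new $k$ with $\beta_k<0$.

**Step 2.** (*Pivot column*). Let $J=\{j:a_{kj}<0\}$. If $J$ is empty, STOP. Otherwise let $l\in J$ be any column attaining

$$f=\min\{a_{0j}/a_{kj}: j\in J\}.$$

**Step 3.** (*Pivot row*). Let $r$ be any row attaining

$$\theta=\min\big(\{\beta_k/a_{kl}\}\cup\{\beta_i/a_{il}:\beta_i\ge0,\ a_{il}>0\}\big),$$

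with the proviso that $r=k$ whenever row $k$ attains it.

**Step 4.** (*Pivot*). Pivot on $a_{rl}$ and return to Step 1.

The proviso in Step 3 is our only addition to the original algorithm, and it has no effect on a non degenerate problem. Indeed, if rows $k$ and $i\ne k$ both attained $\theta$, a pivot on $a_{kl}$ would give $\hat\beta_i=0$. (The original writes the second branch of Step 1 as $b_k=0$, meaning that the distinguished variable has reached zero.)

For an example, minimize $x_1+2x_2$ subject to $x_1+x_2\ge1$, $x_1\le1$, $x_2\ge2$ and $x_1,x_2\ge0$, with slack variables $x_3,x_4,x_5$. In each iteration we record the row $w=a_0-fa_k$.

*Iteration 1.* The initial tableau, with the pivot in parentheses, is

$$\begin{array}{c|rrrrr|r} z&-1&-2&0&0&0&0\\ \hline x_3&(-1)&-1&1&0&0&-1\\ x_4&1&0&0&1&0&1\\ x_5&0&-1&0&0&1&-2\end{array}$$

With $k=1$ we get $l=1$, $f=1$ and $w=(0,-1,-1,0,0)$. Rows 1 and 2 tie in Step 3, so $r=1$.

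*Iteration 2.* The objective row is now the previous $w$:

$$\begin{array}{c|rrrrr|r} z&0&-1&-1&0&0&1\\ \hline x_1&1&(1)&-1&0&0&1\\ x_4&0&-1&1&1&0&0\\ x_5&0&-1&0&0&1&-2\end{array}$$

Here $k=3$, $l=2$, $f=1$, $r=1$ and $w=(0,0,-1,0,-1)$.

*Iteration 3.* The next tableau is neither primal nor dual feasible:

$$\begin{array}{c|rrrrr|r} z&1&0&-2&0&0&2\\ \hline x_2&1&1&-1&0&0&1\\ x_4&1&0&0&1&0&1\\ x_5&1&0&(-1)&0&1&-1\end{array}$$

However, $a_0-a_3$ still equals the previous $w$. Now $l=3$, $f=2$, $r=k=3$ and $w=(-1,0,0,0,-2)$. The pivot makes this $w$ the objective row, and the algorithm stops at the optimal solution $x=(0,2,1,1,0)$, of value 4.

## 3. CORRECTNESS AND FINITENESS

Non degeneracy is used in this section only for Theorem 4.

**THEOREM 1.** *If the algorithm stops at Step 2, then (LP) is infeasible and (DP) is unbounded.*

**PROOF.** We have $a_k\ge0$ and $\beta_k<0$, so no $x\ge0$ satisfies $a_kx=\beta_k$. Write $a_k=y^TA$ and $\beta_k=y^Tb$, and let $\pi$ be the dual feasible solution of the initial tableau. Then $\pi-\lambda y$ is feasible for (DP) for all $\lambda\ge0$, and its value $b^T\pi-\lambda\beta_k$ tends to $+\infty$ with $\lambda$. ∎

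The main result concerns the other way of stopping.

**THEOREM 2.** *If the algorithm stops at Step 0 or Step 1, then the current basic solution is optimal for (LP).*

We first note what a pivot does to $\beta_k$. If $r\ne k$, then $\theta<\beta_k/a_{kl}$ by the proviso in Step 3. Since $a_{kl}<0$, this gives

$$\hat\beta_k=\beta_k-a_{kl}\theta<0. \tag{2}$$

Thus the algorithm can change $k$, or stop at Step 1, only immediately after a pivot on row $k$. Theorem 2 therefore rests on the following lemma.

**LEMMA 3.** *Every pivot on the distinguished row produces a dual feasible tableau.*

**PROOF OF THEOREM 2.** The final tableau is either the initial one or, by (2), the result of a pivot on the distinguished row. In both cases $a_0\le0$, so every feasible $x$ satisfies $c^Tx=\beta_0-a_0x\ge\beta_0$. The current basic solution is feasible and has value $\beta_0$. ∎

**PROOF OF LEMMA 3.** We show by induction that, whenever Step 2 is entered,

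$$a_0\le t\,a_k\quad\text{for some real number } t. \tag{3}$$

Initially $t=0$ will do. Suppose that (3) holds and that a pivot follows. Put

$$w=a_0-fa_k .$$

Then $w_l=0$, and we claim that $w\le0$. For $j\in J$, the inequality $w_j\le0$ is the definition of $f$. Column $l$ of (3), divided by $a_{kl}<0$, gives $t\le f$. Hence for $j\notin J$ we have $a_{0j}\le ta_{kj}\le fa_{kj}$, which proves the claim.

If $r\ne k$, then $k$ is kept, and (1) gives

$$\hat a_0-f\hat a_k=w-w_l\,\hat a_r=w\le0. \tag{4}$$

So the new tableau satisfies (3) with $t=f$.

If $r=k$, then (1) gives $\hat a_0=w\le0$. So the new tableau is dual feasible, and it satisfies (3) with $t=0$ whichever row is distinguished next. ∎

**THEOREM 4.** *If (LP) is non degenerate, the algorithm stops after finitely many pivots.*

**PROOF.** A non negative $\beta_i$ stays non negative. Indeed $\hat\beta_r=\theta\ge0$, and for $i\ne r$ the choice of $\theta$ gives $\beta_i-a_{il}\theta\ge0$. A pivot on row $k$ therefore reduces the number of negative $\beta_i$, so there are at most $m$ such pivots.

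In a run of pivots with $r\ne k$, the index $k$ and the basic variable of row $k$ stay the same. Non degeneracy gives $\theta>0$, so the value of this variable increases strictly, by $-a_{kl}\theta$, at each pivot. Hence no basis repeats within the run, and every such run is finite. ∎

Thus, on a non degenerate problem with a dual feasible starting basis, the algorithm finds an optimal solution or proves infeasibility in finitely many pivots. This holds for every choice of distinguished rows and every resolution of ties. It is the full result of (Dosios and Paparrizos, 1994).

## 4. CONCLUDING REMARKS

On degenerate problems, Theorem 2 can fail without the proviso in Step 3. In Iteration 1 of the example, resolve the tie by taking $r=2$. Then $\hat\beta_1=0$, so Step 1 moves on to $k=3$, although the objective row $(0,-2,0,1,0)$ is not dual feasible. The next pivot is on row 3 and column 2. The algorithm stops at $x=(1,2,2,0,0)$, of value 5, which is not optimal.

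The only two feasible basic solutions of this example, $(0,2,1,1,0)$ and $(1,2,2,0,0)$, are non degenerate. So the hypothesis of the original paper cannot be read as referring to feasible basic solutions alone. With the proviso, Theorems 1 and 2 hold for degenerate problems too, but we make no claim of finiteness for them.

Finally, we indicate where the saving comes from. Eliminating $t$ from (3) gives, apart from conventions for zero denominators, the inequality between ratios in Lemma 3 of (Dosios and Paparrizos, 1994). In that form, each column must be classified by the sign of its entry in row $k$ both before and after the pivot. With $t$ retained, the single identity (4) replaces this analysis.

A proof by reduction to the parametric method would consider the objective $c^Tx-t\,x_d$, where $x_d$ is the distinguished variable. It would set up a subproblem whose sign constraints grow during the run, match the pivots of the two methods, and then appeal to the correctness of the parametric one. The proof of Lemma 3 needs none of these steps, because (3) does not involve the right hand side and (4) holds for any pivot row other than $k$.
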